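\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Note on a theorem of Polyanskiy and Wu\\ about the Laplace transform of a Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polyanskiy and Wu showed that the least error with which a distribution on $[-a,a]$ can reproduce the standard
Gaussian Laplace transform on the unit disk is $e^{-\Theta(a^2\log a)}$ as $a\to\infty$, and that the Gauss--Hermite
quadrature achieves this rate. We give a simpler proof, with explicit constants, for all $a\ge1$ and all radii
$0<b\le a$. The lower bound is read off a single Taylor coefficient. The upper bound comes from cutting off a
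tridiagonal matrix with nonnegative entries. Neither the three-circles theorem nor the theory of orthogonal
polynomials is needed. A variant of the lower bound also proves the estimate those authors conjectured for the
characteristic function on $[-1,1]$.
\end{abstract}

\section{Approximation on a disk}

For a compactly supported probability measure $\pi$ on $\mathbb{R}$, let $X\sim\pi$ and $L_\pi(z)=\EE[e^{zX}]$.
Let $G\sim\mathcal{N}(0,1)$, so that $\EE[e^{zG}]=e^{z^2/2}$. The quantity of interest is
\[
  \Delta_\pi(b)\triangleq\sup_{z\in\mathbb{C},\,|z|\le b}\bigl|e^{z^2/2}-L_\pi(z)\bigr|\,.
\]

How small can $\Delta_\pi(1)$ be if $|X|\le a$? For large $a$, conditioning $G$ on $|G|\le a$ gives
$e^{-\Theta(a^2)}$. Polyanskiy and Wu \cite[Theorem 2]{PW20} found that the answer is $e^{-\Theta(a^2\log a)}$.
Their approximant is the $k$-point \emph{Gauss--Hermite quadrature}, that is, the distribution with at most $k$ atoms
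whose moments of order less than $2k$ are those of $G$.\footnote{We construct such a distribution below. Its
uniqueness, which matters here only for the name, is classical. Any monic polynomial $p$ of degree $k$ vanishing at the
atoms has $\EE[p(G)G^j]=0$ for $j<k$, and so is the $k$th Hermite polynomial. This determines the atoms, and the
weights then solve a Vandermonde system.} We prove their theorem in the following explicit form.

\begin{theorem}\label{th:main}
Let $a\ge1$ and $0<b\le a$. Every probability measure $\pi$ on $[-a,a]$ satisfies
\begin{equation}\label{eq:lower}
  \Delta_\pi(b)\ge\frac12\Bigl(\frac{b}{4a}\Bigr)^{16a^2}.
\end{equation}
In the other direction, the Gauss--Hermite quadrature $\pi$ with $k=\lceil a^2/4\rceil$ points is supported on
$[-a,a]$ and satisfies
\begin{equation}\label{eq:upper}
  \Delta_\pi(b)\le\Bigl(\frac{eb}{a}\Bigr)^{a^2/2}.
\end{equation}
\end{theorem}

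\begin{remark}\label{rmk:strength}
Theorem~\ref{th:main} contains both halves of \cite[Theorem 2]{PW20}. The upper bound there is
$3(c_1b/a)^{a^2/4}$ for $b\ge1$ and $a\ge2c_1b$, with an absolute constant $c_1$. Inequality \eqref{eq:upper} gives it
with $c_1=e$, and doubles the exponent. The lower bound there is
\begin{equation}\label{eq:pw}
  \Delta_\pi(1)\ge c\,e^{-Ca^2\log a},\qquad a\ge1\,.
\end{equation}
This follows from \eqref{eq:lower} with $C=48$, since $4^{16a^2}$ is at most $a^{32a^2}$ for $a\ge2$ and is bounded
for $a\le2$.\footnote{In \cite{PW20} one letter stands for both $c$ and $C$, and it has to be read as two constants.
Indeed, $a=1$ and $\pi=\frac12(\delta_{-1}+\delta_1)$ force $c\le\sqrt e-\cosh1<0.11$, whereas \eqref{eq:upper}
forces $C\ge1/2$.}
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Lower bound.} Since $a\ge1$, there is an even integer $m\in[14a^2,16a^2]$. The coefficients of $z^m$ in
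$e^{z^2/2}$ and in $L_\pi(z)$ are, respectively,
\[
  \frac1{2\cdot4\cdots m}\ge m^{-m/2}\ge(4a)^{-m}
  \qquad\text{and}\qquad
  \frac{\EE[X^m]}{m!}\le\Bigl(\frac{ea}{m}\Bigr)^m\le(5a)^{-m},
\]
where we used $m!\ge(m/e)^m$ and $5e<14$. Cauchy's inequality for the $m$th coefficient of the difference gives
\[
  \Delta_\pi(b)\ge\Bigl(\frac b{4a}\Bigr)^m-\Bigl(\frac b{5a}\Bigr)^m
  \ge\frac12\Bigl(\frac b{4a}\Bigr)^m\ge\frac12\Bigl(\frac b{4a}\Bigr)^{16a^2}.
\]

\emph{Upper bound.} By the product rule, the functions $f_j(z)=z^je^{z^2/2}/\sqrt{j!}$, $j\ge0$, satisfy
$f_j'=\sqrt j\,f_{j-1}+\sqrt{j+1}\,f_{j+1}$ (with $f_{-1}=0$). In vector form,
\[
  f'=Jf,\qquad f(0)=(1,0,0,\dots)^\top,\qquad
  J=\begin{pmatrix}
    0&\sqrt1&&\\
    \sqrt1&0&\sqrt2&\\
    &\sqrt2&0&\ddots\\
    &&\ddots&\ddots
  \end{pmatrix}.
\]
Hence $\EE[G^m]=f_0^{(m)}(0)=(J^m)_{00}$ for all $m\ge0$; every sum involved is finite, as $J$ is tridiagonal.

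Let $J_k$ be the block of $J$ with indices $0,\dots,k-1$, with eigenvalues $x_1,\dots,x_k$ and real orthonormal
eigenvectors $v_1,\dots,v_k$. Then $\pi=\sum_i v_i(0)^2\delta_{x_i}$ is a probability measure with moments
$\EE[X^m]=(J_k^m)_{00}$. It is supported on $[-a,a]$, because $|x_i|$ is at most the largest row sum of $J_k$, which
is at most $2\sqrt{k-1}<a$.

Expanding the matrix product writes $(J^m)_{00}$ as a sum of positive terms, one for each nearest-neighbor walk of
length $m$ from $0$ to $0$ on $\{0,1,2,\dots\}$. The walks that avoid $k$ add up to $(J_k^m)_{00}$. It takes at least
$2k$ steps to reach $k$ and return, so
\begin{equation}\label{eq:moments}
  0\le\EE[X^m]\le\EE[G^m]\quad\text{for all $m$, with $\EE[X^m]=\EE[G^m]$ for $m<2k$.}
\end{equation}
In particular, $\pi$ is the Gauss--Hermite quadrature. Finally, \eqref{eq:moments}, $b\le a$ and $2k\ge a^2/2$ give
\[
  \Delta_\pi(b)\le\sum_{m\ge2k}\frac{\EE[G^m]}{m!}\,b^m
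  \le\Bigl(\frac ba\Bigr)^{2k}\sum_{m\ge0}\frac{\EE[G^m]}{m!}\,a^m
  =\Bigl(\frac ba\Bigr)^{2k}e^{a^2/2}\le\Bigl(\frac{eb}a\Bigr)^{a^2/2}.\qedhere
\]
\end{proof}

\begin{remark}
The only earlier proof we know of is the one in \cite{PW20}. For the lower bound, it estimates the error on the
circles of radii $3a$ and $5a$ and carries this information to the unit circle by Hadamard's three-circles theorem.
Here one coefficient replaces all of that. For the upper bound, \cite{PW20} quotes the theory of Gauss quadrature and
a bound on the zeros of Hermite polynomials \cite[Theorem 6.32]{Sze75}. It then estimates the two moment sequences and
the factorials term by term. We keep its choice of quadrature and its idea of expanding the error in moments. However,
the existence, support and exactness of the quadrature are now proved, all from $J_k$, and the one-sided comparison
\eqref{eq:moments} removes the term-by-term estimates. The only theorems used are Cauchy's inequality and the
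diagonalization of a real symmetric matrix.
\end{remark}

\begin{remark}
The ingredients of the upper bound are classical. The description of a Gauss quadrature through the eigenvectors of a
tridiagonal matrix is the basis of the algorithm of Golub and Welsch \cite{GW69}. For moments as sums over weighted
walks, and truncation as a bound on their height, see Flajolet \cite{Fla80}. The identity $f'=Jf$ amounts to writing
the position operator of the harmonic oscillator as $z+d/dz$, as in Bargmann \cite{Bar61}. The comparison
\eqref{eq:moments} is also known: it follows from the remainder formula for Gauss quadrature, and is used for error
estimates in \cite[Section 2.3]{KOG20}. The last display of the proof is the usual Chernoff argument for a Poisson
tail.
\end{remark}

\section{Characteristic functions on an interval}

This section is a by-product and is not needed for Theorem~\ref{th:main}. It was conjectured in
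\cite[Remark 2]{PW20} that a bound of the form \eqref{eq:pw} survives when the disk is shrunk to the segment
$[-i,i]$, where $L_\pi$ becomes the characteristic function $\Psi_\pi(t)=L_\pi(it)$. Cauchy's inequality is not
available on a segment, but we can replace the $m$th derivative at the origin by an $m$th finite difference.

\begin{proposition}\label{prop:cf}
Let $a\ge1$ and $0<b\le a$. Every probability measure $\pi$ on $[-a,a]$ satisfies
\[
  \sup_{t\in[-b,b]}\bigl|e^{-t^2/2}-\Psi_\pi(t)\bigr|\ge\Bigl(\frac b{11a}\Bigr)^{11a^2}.
\]
For $b=1$ the right-hand side is at least $c\,e^{-22a^2\log a}$ with an absolute constant $c>0$.
\end{proposition}

\begin{proof}
Call the supremum $\epsilon$. Choose an even integer $m\in[9a^2,11a^2]$ and put $h=b/m$, so that $ah\le1/9$.
Consider the nonnegative function
\[
  g(x)=\sin^m(hx)=(2i)^{-m}\sum_{j=0}^m(-1)^j\binom mj e^{i(m-2j)hx}.
\]
Its frequencies lie in $[-b,b]$ and the absolute values of its coefficients sum to $1$. Therefore
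$\epsilon\ge\EE[g(G)]-\EE[g(X)]$, and $|\sin u|\le|u|$ gives $\EE[g(X)]\le(ah)^m$.

On the event $3a\le|G|\le4a$ we have $3ah\le|hG|\le4/9$. The inequality $\sin u\ge u(1-u^2/6)$, $u\ge0$, then yields
$|\sin(hG)|\ge2.9\,ah\ge e\,ah$. This event has probability at least $2a\,\phi(4a)\ge\frac34e^{-8a^2}$, where $\phi$ is
the density of $G$. Since $m-8a^2\ge1$,
\[
  \EE[g(G)]\ge\tfrac34\,e^{m-8a^2}(ah)^m\ge2(ah)^m .
\]
Thus $\epsilon\ge(ab/m)^m\ge(b/(11a))^{11a^2}$. For the last claim, note that $11^{11a^2}$ is at most $a^{11a^2}$ for
$a\ge11$ and is bounded for $a\le11$.
\end{proof}

\begin{remark}
Together with \eqref{eq:upper}, Proposition~\ref{prop:cf} shows that the least error for the characteristic function
on $[-1,1]$ is also $e^{-\Theta(a^2\log a)}$ as $a\to\infty$. Even powers of the sine are the standard device for
controlling even moments by differences of a characteristic function; see \cite[Section 2.3]{Luk70}. Equally spaced
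values of the characteristic function also underlie the lower bounds of Ma, Wu and Yang \cite{MWY24} for Gaussian
mixtures, where the constraint on the approximant is its number of atoms.
\end{remark}

\end{document}
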